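# Mixing Times of the Branching Gibbs Sampler for Hawkes Processes with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference for Hawkes processes commonly alternates between assigning a parent to each event and redrawing the baseline and excitation. We give a finite-sample theory of this sampler for linear Poisson Hawkes models, in discrete or continuous time, with exact conditional draws and any prior that is log-concave in the rates. Gaussian-process priors conditioned to be nonnegative are included. For every data set with $n$ events, in any dimension, the relaxation time is at most $n+1$, which is sharp up to a factor of two. Moreover, $O(n\log n)$ sweeps suffice from any initial assignment whose parent probabilities, at the posterior mean, are at least polynomially small in $n$. We then determine the speed on each individual data set. Up to polylogarithmic factors, the mixing time from a warm start is one plus the largest eigenvalue of the posterior covariance times the complete-data information. The classical missing-information principle therefore holds without any normal approximation. For high-count seasonal data from a model of fixed dimension, with about $m$ events in each of $T$ bins, this eigenvalue has order $m$ when every lag is active and order $m\sqrt T$ otherwise.

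## 1 Introduction

Hawkes processes describe event streams in which each occurrence raises the rate of later ones (Hawkes, 1971). In the linear model every event has a parent, either the background or an earlier event (Hawkes and Oakes, 1974). Treating the parents as latent variables gives a standard Bayesian algorithm for these models (Rasmussen, 2013; Linderman and Adams, 2014; Lim et al., 2016; Zhang et al., 2019; Ross and Deutsch, 2026).

Experience with the algorithm is mixed. Ross (2021) recommends it for earthquake catalogues on grounds of efficiency. Brisley, Ross and Paulin (2025) set it aside after observing slow mixing with Gaussian-process (GP) priors on both the baseline and the excitation, and use a collapsed MAP fit instead. Their observation raises two questions. How slow can the sampler be, and what makes it slow on a given data set?

The usual guide is the fraction of missing information. It gives the local rate of EM (Dempster et al., 1977), and the rate of data augmentation under a normal approximation (Sahu and Roberts, 1999). Its Bayesian version is a lag-one autocorrelation, which in general bounds the rate from one side only (Liu, 1994; Liu et al., 1994). Rigorous upper bounds are available for conjugate examples (Diaconis et al., 2008), regression augmentations (Qin and Hobert, 2019; Lee and Zhang, 2024), hierarchical models in a Bernstein–von Mises regime (Ascolani and Zanella, 2024), and well-conditioned log-concave targets (Ascolani et al., 2024). The branching sampler has discrete latent variables, its dimension may exceed the sample size, and its posterior is often pressed against the positivity constraint. We know of no earlier finite-sample mixing bound for it on general data.

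In this paper we answer both questions for linear Poisson models with log-concave priors. Theorem 4.1 bounds the relaxation time by the number of events plus one, whatever the data. Theorem 4.2, the main result, shows that a single eigenvalue determines the warm-start mixing time on every data set, up to logarithmic factors. It also shows that such slow mixing is always visible in the lag-one autocorrelation of some linear statistic.

The proofs use needle decompositions (Klartag, 2017), the cross-ratio isoperimetry of Lovász and Vempala (2007), the Bochner argument of Klartag (2009) and Barthe and Klartag (2020), and the Poincaré bound of Klartag (2023). Passing from a Poincaré inequality to a two-block sampler follows the analysis of the proximal sampler (Chen et al., 2022) in spirit. The main additional ingredient is a Hardy inequality that controls the sampler near the positivity constraint, applied to one candidate parent at a time.

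Section 2 reviews the branching representation, and Section 3 defines the sampler. Section 4 states the general results, Section 5 applies them to seasonal counts, and Section 6 concludes. Proofs are in Appendices A–E.

## 2 Hawkes Background

### 2.1 Linear Hawkes Processes

In discrete time, the count $N(t)$ is conditionally Poisson with mean
$$\lambda(t)=\mu(t)+\sum_{d=1}^{D}f(d)N(t-d),\qquad \mu\ge0,\ f\ge0 .$$
In continuous time, the intensity is $\lambda(t)=\mu(t)+\sum_{t_k<t}f(t-t_k)$. Suppose $n$ events are observed, at times $t_1,\dots,t_n$ listed with multiplicity, and put $\lambda_i=\lambda(t_i)$. In both cases the likelihood is proportional to $e^{-\mathcal C}\prod_i\lambda_i$. The compensator $\mathcal C$ is the sum or integral of $\lambda$ over the observation period, and is linear in $(\mu,f)$.

### 2.2 Branching Representation

Each $\lambda_i$ is a sum of nonnegative rates, one per candidate parent:
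$$\lambda_i=\sum_{j\in J_i}x_{ij}.$$
In discrete time, $x_{i0}=\mu(t_i)$ and $x_{id}=f(d)N(t_i-d)$. In continuous time, $x_{i0}=\mu(t_i)$ and $x_{ik}=f(t_i-t_k)$. Multivariate models have the same form. Given the rates, the parents $z_i\in J_i$ are independent, with
$$\Pr(z_i=j\mid x)=w_{ij}:=x_{ij}/\lambda_i .$$
We write $e=(i,j)$ for an event–parent pair. In a formula indexed by $e$, the symbol $i$ denotes its first entry. Pairs whose rate vanishes almost surely are discarded, and $M\ge2$ is the number that remain.

## 3 The Branching Gibbs Sampler

**Priors.** We assume throughout that the prior gives the finite vector $(x,\mathcal C)$ a log-concave law. By Borell (1974), this covers:

- GP priors on $\mu$ and $f$, of finite or infinite rank, conditioned on a convex event of positive probability that enforces nonnegativity (it may also impose $\sum_df(d)<1$);
- histogram and nonnegative-basis models with independent gamma coefficients of shape at least one.

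Hyperparameters are held fixed. The posterior of the rates is then
$$\pi(dx)\propto\prod_{i=1}^n\lambda_i(x)\,\nu(dx),\tag{1}$$
where $\nu$ is a finite log-concave measure on $[0,\infty)^M$. Only (1) is used in Theorems 4.1 and 4.2. They therefore apply equally to mixture weights with known components and to Poisson linear inverse problems.

**The sampler.** One sweep draws the parameters exactly from their posterior given $z$, and then draws $z$ given the parameters. Let $P$ be the transition operator of $z$. We also write $\pi$ for the joint posterior of $(x,z)$ and for its marginals, and take expectations under $\pi$. The operator $P$ is self-adjoint with $0\le P\le1$, and its Dirichlet form is
$$\mathcal E(\phi)=\mathbb E\operatorname{Var}\{\phi(z)\mid x\}.$$

**Measures of convergence.** The relaxation time is $t_{\rm rel}=\sup_\phi\operatorname{Var}(\phi)/\mathcal E(\phi)$. The warm-start mixing time $t_\Lambda(\epsilon)$ is the smallest $t\ge1$ such that $\|\pi_0P^t-\pi\|_{\rm TV}\le\epsilon$ for every initial law $\pi_0\le\Lambda\pi$. A total-variation bound for $z$ also holds for the parameters drawn from it.

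We write $\bar x_e=\mathbb Ex_e$, $\bar\lambda_i=\mathbb E\lambda_i$ and $\bar w_e=\bar x_e/\bar\lambda_i$. Except in Appendix E, $c$ and $C$ are positive absolute constants.

## 4 Mixing of the Sampler

### 4.1 A Bound for Every Data Set

**Theorem 4.1 (worst case).** *For every posterior of the form (1):*

*(i) (Relaxation.) $t_{\rm rel}\le n+1$.*

*(ii) (Any start.) For an assignment $z$, let $\omega(z)=(\prod_i\bar w_{iz_i})^{1/n}$. If $0<\epsilon\le1/2$, then*
$$\|P^t(z,\cdot)-\pi\|_{\rm TV}\le\epsilon\quad\text{whenever}\quad t\ge Cn\log\frac{n}{\epsilon\,\omega(z)} .$$

If every event is initially assigned to the background, $\omega(z)$ is the geometric mean of the fitted background fractions.

*Remark (sharpness).* Take $D=1$, a given count $N(0)=1$, and one observed bin with $N(1)=n$. Give $\mu$ and $f$ independent $\mathrm{Gamma}(a,1)$ priors. The number $k$ of offspring then follows the beta-binomial chain of Diaconis et al. (2008), with
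$$\mathbb E(k'\mid k)=\frac{n(k+a)}{n+2a}.$$
Hence $t_{\rm rel}\ge1+n/(2a)$. With $a=1$, this shows that (i) is sharp up to a factor of two and (ii) up to a logarithm. Letting $a\downarrow0$ shows that log-concavity cannot simply be dropped.

### 4.2 The Rate on a Given Data Set

Define the *information ratio* by
$$\tau_*=\lambda_{\max}\Bigl[\operatorname{Cov}\bigl\{(x_e/\sqrt{\bar x_e\bar\lambda_i})_e\bigr\}\Bigr].$$
Suppose the rates are affine in a vector $\theta$, with gradients $a_e$, and let $\Sigma$ be the posterior covariance of $\theta$. Then
$$\tau_*=\lambda_{\max}(\Sigma I_c),\qquad I_c=\sum_e\frac{a_ea_e^\top}{\bar x_e\bar\lambda_i}.\tag{2}$$
The matrix $I_c$ is the expected complete-data information at the posterior mean.

Let $\gamma$ be the largest stationary lag-one autocorrelation of a linear function $U$ of the rates:
$$\gamma=\sup_U\frac{\operatorname{Var}\{\mathbb E(U\mid z)\}}{\operatorname{Var}(U)} .$$
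This is the Bayesian fraction of missing information for linear statistics.

**Theorem 4.2 (missing-information principle).** *For every posterior of the form (1):*

*(i) (Upper bound.) For $\Lambda\ge1$ and $0<\epsilon\le1/2$,*
$$t_\Lambda(\epsilon)\le C(1+\tau_*)\log^8(M\Lambda/\epsilon).$$

*(ii) (Lower bound.) If $\tau_*\ge C\log^2M$ and $\epsilon\le c$, then $t_2(\epsilon)\ge c\,\tau_*$.*

*(iii) (Linear statistics suffice.) $1+\tau_*\le C(\log M)^2/(1-\gamma)$.*

**Interpretation.** Since $t_2(\epsilon)\ge1$, parts (i) and (ii) identify $t_2(\epsilon)$ with $1+\tau_*$, up to powers of $\log M$, for each fixed small $\epsilon$. There is no assumption on the data, the dimension, identifiability or the distance to the boundary.

Parts (i) and (iii) exclude hidden bottlenecks. If no linear function of the rates has stationary autocorrelation close to one, then the whole distribution converges quickly from a warm start. Part (i) concerns warm starts only, and we do not claim the same bound for $t_{\rm rel}$.

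### 4.3 Gaussian-Process Priors

For a finite-rank GP prior, use whitened coordinates as in Brisley et al. (2025). The rates and compensator are affine in $\theta$, and $\theta\sim\mathcal N(0,I)$ is conditioned on a convex set of positive probability. The Hessian of the negative log posterior at the posterior mean is
$$H=I+\sum_i\nabla\lambda_i\nabla\lambda_i^\top/\bar\lambda_i^2 .$$

**Proposition 4.1.** *For such a prior, $\tau_*\le C(\log M)^2\,\lambda_{\max}(H^{-1}I_c)$.*

Thus an eigenvalue calculation of the kind used for EM, performed at the posterior mean, bounds the warm-start mixing time. The prior precision appears in $H$, where it lowers the bound.

## 5 Seasonal Count Data

We now evaluate $\tau_*$ on data generated by a Poisson model with a finite-Fourier GP baseline. Fix $D$, an integer period $Q$, and a number $K<Q/2$ of harmonics. Let $h(t)$ consist of $1$ and the functions $\sin(2\pi kt/Q)$ and $\cos(2\pi kt/Q)$ for $1\le k\le K$. The baseline is $\mu(t)=m\,\beta^\top h(t)$, where $m$ sets the count level. The prior on $(\beta,f)$ is a fixed nondegenerate Gaussian, conditioned on $\mu\ge0$ and $f\ge0$.

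The true values $(\beta_0,f_0)$ are fixed, with $\beta_0^\top h(t)>0$ for all $t$, $f_0\ge0$ and $\sum_df_0(d)<1$. Let $g$ be the periodic solution of
$$g(t)=\beta_0^\top h(t)+\sum_df_0(d)g(t-d).$$
The initial window is $N(t)=\lceil mg(t)\rceil$ for $1-D\le t\le0$, and we observe $t=1,\dots,T$.

**Theorem 5.1 (count level and inactive lags).** *In this setting, let $T\to\infty$ with $m=m_T\ge\log^3T$. Put*
$$r_T=\begin{cases}m,&\text{if } f_0(d)>0\text{ for every }d\le D,\\ m\sqrt T,&\text{otherwise.}\end{cases}$$
*Then $\tau_*/r_T$ and its reciprocal are bounded in probability. For fixed $\epsilon\le c$, the mixing time $t_2(\epsilon)$ is, in probability, at least of order $r_T$ and at most of order $r_T\log^8(mT)$.*

**Interpretation.** The orders do not depend on which fixed GP prior is used. They come from the count level and from the smallest excitation coefficient. Choosing a lag window just one step longer than the true memory costs a factor of $\sqrt T$, up to logarithms. The proof also shows that the posterior is well conditioned after a linear change of coordinates, so the slowdown is caused by the augmentation. This gives a quantitative reason to integrate out the parents for high-count series with generous lag windows.

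## 6 Conclusion

For linear Poisson Hawkes models with log-concave priors, the branching Gibbs sampler has relaxation time at most $n+1$. Its warm-start mixing time on each data set is determined, up to logarithms, by the ratio of complete-data information to posterior precision.

The results count sweeps and assume exact conditional draws. They do not cover hyperparameter updates, kernel parameters that enter nonlinearly, or squared-GP priors. Nor do they cover the softplus negative-binomial model fitted by Brisley et al. (2025), for which the branching representation is not exact. We have not tried to optimize the power of the logarithm in Theorem 4.2.

# Supplementary Material

## Appendix A: Tools for log-concave posteriors

The measure $\nu$ has a log-concave density on the affine hull of its support. Take coordinates $\theta\in\mathbb R^p$ on that hull, so that $p\le M$. If $p=0$, successive sweeps are independent and there is nothing to prove (we then set $\gamma=0$). Otherwise each $x_e$ is affine in $\theta$, with gradient $a_e$, and is positive in the interior of the support.

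We use three known facts. The first two are standard; see, for example, Lovász and Vempala (2007).

**(F1)** A nonnegative log-concave variable $X$ with mean $\bar X>0$ satisfies
$$\operatorname{sd}(X)\le\bar X,\qquad\Pr(X\le t\bar X)\le Ct,\qquad\Pr(X\ge t\bar X)\le Ce^{-ct}.$$
Consequently $\mathbb E\log X\ge\log\bar X-C$. Also, nonnegative affine functions $X,Y$ of a log-concave vector satisfy $c\bar X\bar Y\le\mathbb EXY\le2\bar X\bar Y$.

**(F2)** A log-concave density $\rho$ on $\mathbb R$ with mean zero and variance one satisfies $\rho(s)\le Ce^{-c|s|}$ everywhere and $\rho\ge c$ on $[-c,c]$.

**(F3)** A log-concave law on $\mathbb R^p$ satisfies $\operatorname{Var}(g)\le C_P\,\mathbb E|\nabla g|^2$ with $C_P\le C\log(p+1)\|\operatorname{Cov}\|_{\rm op}$ (Klartag, 2023). Hence every 1-Lipschitz $u$ satisfies $\Pr(|u-\mathbb Eu|\ge r)\le Ce^{-cr/\sqrt{C_P}}$ (Gromov and Milman, 1983).

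Call $\pi$ *regular* if its support is a compact convex body with smooth boundary, on which every $x_e$ is positive and the density of $\nu$ is smooth and positive. Every posterior (1) is a limit of regular ones. To see this, exhaust the interior of the support by such bodies and mollify the convex potential on each, with uniform error tending to zero. Expectations of $\pi$-integrable functions then converge by dominated convergence. It therefore suffices to prove each functional inequality below in the regular case.

**Lemma A.1 (needles).** *Let $\pi$ be regular, and let $g$ be continuous with $\mathbb Eg=0$. There are a 1-Lipschitz function $u$ and a disintegration $\pi=\int\pi_S\,q(dS)$ over disjoint points and segments such that $\mathbb E_Sg=0$ for almost every $S$. On almost every segment, $u$ is an arclength parameter, and the density of $\pi_S$ is $\prod_i\lambda_i$ times a smooth positive log-concave function.*

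This is the Euclidean case of Klartag (2017, Theorems 1.2 and 1.5), applied to $\nu$ and the function $g\prod_i\lambda_i$. When $p=1$, the whole support is a single needle.

**Lemma A.2 (a vector field).** *Let $\pi$ be regular and $g$ smooth. There is a smooth vector field $F$ with $\operatorname{Var}(g)=\mathbb E(F\cdot\nabla g)$ and*
$$\mathbb E|F|^2\le C_P\operatorname{Var}(g),\qquad \mathbb E\|\nabla F\|_{\rm HS}^2+\sum_i\mathbb E\Bigl(\frac{F\cdot\nabla\lambda_i}{\lambda_i}\Bigr)^2\le\operatorname{Var}(g).$$

*Proof.* Write $\pi=e^{-V}$. Solve $\Delta u-\nabla V\cdot\nabla u=-(g-\mathbb Eg)$ with Neumann boundary conditions, and put $F=\nabla u$. Integration by parts gives the identity. It also gives
$$\mathbb E|F|^2=\operatorname{Cov}(g,u)\le\operatorname{sd}(g)\,(C_P\mathbb E|F|^2)^{1/2},$$
which is the first bound. The weighted Reilly formula on a convex domain (Kolesnikov and Milman, 2017) gives
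$$\operatorname{Var}(g)\ge\mathbb E\|\nabla F\|^2_{\rm HS}+\mathbb E(F^\top\nabla^2V\,F).$$
Finally, $\nabla^2V\succeq\sum_i\nabla\lambda_i\nabla\lambda_i^\top/\lambda_i^2$ by (1). ∎

By Cauchy–Schwarz, whenever $\nabla g=G+\sum_ic_i\nabla\lambda_i/\lambda_i$ for a vector field $G$ and functions $c_i$,
$$\operatorname{sd}(g)\le(C_P\,\mathbb E|G|^2)^{1/2}+\Bigl(\sum_i\mathbb Ec_i^2\Bigr)^{1/2}.\tag{S1}$$
With $C_P$ replaced by its bound in (F3), this extends to every posterior (1) when $g$, $G$ and the $c_i$ are square integrable.

**Lemma A.3 (differentiating a conditional mean).** *For a function $\phi(z)$, put $\psi=\mathbb E(\phi\mid\theta)$ and $\Delta_{ij}=\mathbb E(\phi\mid\theta,z_i=j)-\psi$. Then*
$$\sum_jw_{ij}\Delta_{ij}=0,\qquad\nabla\psi=\sum_e\frac{\Delta_ea_e}{\lambda_i},\qquad\sum_ew_e\Delta_e^2\le\operatorname{Var}(\phi\mid\theta).$$

*Proof.* The first identity is the tower property. The function $\psi$ is multilinear in the vectors $w_i$, and $\sum_j\nabla w_{ij}=0$, so $\nabla\psi=\sum_e\Delta_e\nabla w_e$. Substituting $\nabla w_e=(a_e-w_e\nabla\lambda_i)/\lambda_i$ gives the second identity. Given $\theta$, the variables $\Delta_{iz_i}$ are projections of $\phi-\psi$ onto mutually orthogonal subspaces. Bessel's inequality gives the last claim. ∎

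We keep this notation below, and note that $\operatorname{Var}(\phi)=\mathcal E(\phi)+\operatorname{Var}(\psi)$.

## Appendix B: Proof of the worst-case bounds (Theorem 4.1)

Assume $\pi$ is regular, and apply Lemma A.1 to $\psi-\mathbb E\psi$. Parametrize a segment $S$ affinely by $s\in(0,1)$. Let $\rho$ and $\Phi$ be the density and distribution function of $\pi_S$.

*Step 1 (information along a needle).* Lemma A.3 and Cauchy–Schwarz give
$$\psi'^2\le\mathcal I\,\operatorname{Var}(\phi\mid\theta),\qquad\mathcal I:=\sum_i\operatorname{Var}_{j\sim w_i}(x_{ij}'/x_{ij}).\tag{S2}$$
A positive affine function on $(0,1)$ has logarithmic derivative in $[-1/(1-s),\,1/s]$. Hence $\mathcal I\le ny^2/4$, where $y=1/s+1/(1-s)$.

*Step 2 (cross-ratio inequality).* Put $k=(\log\rho)'(s)$. Integrating the bound $\rho(r)\le\rho(s)e^{k(r-s)}$ on each side of $s$ gives
$$\frac{\rho}{\Phi(1-\Phi)}\ge\frac{k}{1-e^{-ks}}+\frac{k}{e^{k(1-s)}-1}=\frac k2\Bigl\{\coth\frac{ks}2+\coth\frac{k(1-s)}2\Bigr\}\ge y.\tag{S3}$$
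The case $k=0$ is read by continuity.

*Step 3 (relaxation time).* The variable $v=\log\{\Phi/(1-\Phi)\}$ has the standard logistic law, whose Poincaré constant is $4$. By (S3), $dv/ds\ge y$. Therefore
$$\operatorname{Var}_S(\psi)\le4\,\mathbb E_S(\psi'/y)^2\le n\,\mathbb E_S\operatorname{Var}(\phi\mid\theta).$$
The mean of $\psi$ is the same on almost every needle, including the singletons. Integrating over $S$ gives $\operatorname{Var}(\psi)\le n\mathcal E(\phi)$, which proves (i).

*Step 4 (a better bound in the tails).* Let $s^*$ be the median. For $s<s^*$, put $d=s^*-s$ and $H=\rho(s)/\Phi(s)$. By (S3), $y\le2H$, so $\mathcal I\le nH^2$. Log-concavity of $\rho$ and $\Phi$ gives
$$(\log\rho)'(s)\le H,\qquad-(\log\rho)'(s^*)\le2\rho(s^*)\le H,\qquad Hd\ge\log\frac1{2\Phi(s)}.$$
The functions $m_i=\lambda_i'/\lambda_i$ are nonincreasing, and $m_i(s^*)\le1/s^*\le1/d$. Since $\log\rho-\sum_i\log\lambda_i$ is concave,
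$$\sum_im_i(s)_+\le\sum_i\{m_i(s)-m_i(s^*)\}+\frac nd\le2H+\frac nd.$$
A variable in $[-A,B]$ with mean $m_i$ has variance at most $(B-m_i)(m_i+A)$. So the $i$th term of $\mathcal I$ is at most $y\{m_i(s)_++1/d\}$, and $\mathcal I\le4H^2+4nH/d$.

The right tail is symmetric. With $\zeta=\min(\Phi,1-\Phi)$, we obtain
$$\mathcal I\le\bar{\mathcal I}:=\frac{\rho^2}{\zeta^2}\min\Bigl\{n,\ 4+\frac{4n}{\log\{1/(2\zeta)\}}\Bigr\}.\tag{S4}$$

*Step 5 (small sets).* Let $L\ge1$, and let $A$ be a finite union of intervals with $\pi_S$-mass $\alpha\in(0,e^{-L}]$. The interval $\{\zeta\ge\alpha/3\}$ meets both $A$ and its complement, so it contains a boundary point of $A$. At this point,
$$\rho\,\bar{\mathcal I}^{-1/2}\ge c\,\alpha\,(1+n/L)^{-1/2}.\tag{S5}$$
Indeed, if $\zeta\le\sqrt\alpha/2$, use the second term of the minimum in (S4). Otherwise use the first, together with $\sqrt\alpha\ge\alpha\sqrt L$.

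Now take $\phi\ge0$ with $\mathbb E\phi=1$, and put $g=(\psi-e^L)_+$. By Markov's inequality, $\pi_S(g>0)\le e^{-L}$. The function $\psi$ is rational, so (S5) applies to the level sets of $g^2$. The coarea formula gives
$$\mathbb E_S\bigl\{|(g^2)'|\,\bar{\mathcal I}^{-1/2}\bigr\}\ge c(1+n/L)^{-1/2}\,\mathbb E_Sg^2 .$$
By Cauchy–Schwarz and (S2), $\mathbb E_Sg^2\le C(1+n/L)\,\mathbb E_S\operatorname{Var}(\phi\mid\theta)$. On singletons, $g=0$. Since $\psi^2\le g^2+2e^L\psi$, integration over $S$ yields
$$\mathbb E\phi^2\le C(1+n/L)\,\mathcal E(\phi)+2e^L.\tag{S6}$$
By approximation, (S6) holds for every posterior (1).

*Step 6 (iteration).* We argue as in Goel et al. (2006). Let $\phi_t$ be the density of $P^t(z,\cdot)$ with respect to $\pi$. Put $v_t=\mathbb E\phi_t^2$ and $L_t=\log(v_t/4)$. Since $0\le P\le1$, we have $v_t-v_{t+1}\ge\mathcal E(\phi_t)$. While $L_t\ge1$, (S6) with $L=L_t$ gives
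$$L_{t+1}\le L_t-c\min(1,L_t/n).$$
As $v_0=1/\pi(z)$, we reach $v_t\le4e$ within $C\{\log(1/\pi(z))+n\log(2n)\}$ sweeps. By (i), a further $Cn\log(1/\epsilon)$ sweeps bring the distance below $\epsilon$. Finally, Jensen's inequality and (F1) give
$$\log\pi(z)\ge\sum_i\mathbb E\log w_{iz_i}\ge n\log\omega(z)-Cn.$$
This proves (ii). ∎

## Appendix C: Proof of the upper bound (Theorem 4.2(i))

The information that the parents carry about $\theta$ involves the weights $1/(x_e\lambda_i)$. In high dimension, some of these weights can be very large at a typical posterior draw, so they cannot all be replaced by their values at the mean. The next lemma makes the replacement for one pair, at the price of one derivative.

**Lemma C.1 (Hardy inequality).** *Let $\pi$ be regular with $\operatorname{Cov}(\theta)\preceq3I$, and let $L\ge\max(1,\log M)$. For each pair $e$ there is a set $B_e$ with $\pi(B_e)\le e^{-10L}$ such that every smooth $h$ satisfies*
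$$\mathbb E\Bigl[\frac{h^2}{x_e\lambda_i};B_e^c\Bigr]\le\frac{CL^4}{\bar x_e\bar\lambda_i}\,\mathbb E\bigl[h^2+L^3|\nabla h|^2\bigr].$$

*Proof.* Write $x=x_e$ and $\lambda=\lambda_i$. Apply Lemma A.1 to $x\lambda-\mathbb E(x\lambda)$. By (F1), almost every needle satisfies $\mathbb E_S(x\lambda)\ge c\bar x\bar\lambda$. The inequality is then immediate on singletons.

*Step 1 (normalization).* On a segment $S$, let $\rho$ be the log-concave probability density proportional to $\pi_S/\lambda$. Let $\sigma_S$ be its standard deviation in arclength. Choose the coordinate $s$ so that $\rho$ has mean zero and variance one, and let $m_x,m_\lambda$ be the means of $x,\lambda$ under $\rho$. By (F1),
$$\tilde x:=x/m_x=1+bs,\qquad\tilde\lambda:=\lambda/m_\lambda=1+as,\qquad|a|,|b|\le1.$$
The density of $\pi_S$ is $\tilde\lambda\rho$. Also $\mathbb E_S(x\lambda)=m_xm_\lambda\int\tilde x\tilde\lambda^2\rho\le Cm_xm_\lambda$, so
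$$m_xm_\lambda\ge c\,\bar x\bar\lambda.\tag{S7}$$

*Step 2 (one dimension).* Let $\ell=C_1L$ with $C_1$ large, and consider the interval
$$G_S=\{s\in S:|s|\le\ell,\ \tilde x\ge e^{-\ell},\ \tilde\lambda\ge e^{-\ell}\}.$$
It contains $[-c,c]$, and $\pi_S(G_S^c)\le Ce^{-c\ell}$ by (F1) and (F2).

If $|b|\le1/(2\ell)$, then $\tilde x\ge1/2$ on $G_S$. Otherwise, direct integration bounds $\int_{G_S}ds/\tilde x$ by $2\ell\log\{(1+\ell)e^\ell\}$. The same applies to $\tilde\lambda$, so
$$\int_{G_S}\frac{ds}{\tilde x}+\int_{G_S}\frac{ds}{\tilde\lambda}\le C\ell^2.$$

Take $s\in G_S$ and $r\in[-c,c]$. Between these points, $\rho\ge\min\{\rho(r),\rho(s)\}\ge c\rho(s)$. Thus
$$h(s)^2\rho(s)\le Ch(r)^2+2\rho(s)\Bigl(\int_r^s|h'|\Bigr)^2\le Ch(r)^2+C\ell^2\int h'^2\tilde\lambda\rho .$$
Averaging over $r$ gives $\sup_{G_S}h^2\rho\le C\ell^2\,\mathbb E_S[h^2+\sigma_S^2|\nabla h|^2]$. By (S7),
$$\mathbb E_S\Bigl[\frac{h^2}{x\lambda};G_S\Bigr]=\frac1{m_xm_\lambda}\int_{G_S}\frac{h^2\rho}{\tilde x}\le\frac{C\ell^4}{\bar x\bar\lambda}\,\mathbb E_S\bigl[h^2+\sigma_S^2|\nabla h|^2\bigr].\tag{S8}$$

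*Step 3 (long needles are rare).* By (F2), $\tilde\lambda\rho\le C$. The function $u$ of Lemma A.1 is arclength on $S$, so $\pi_S(|u-\mathbb Eu|\ge c\sigma_S)\ge1/2$. By (F3), with $C_P\le CL$, the needles with $\sigma_S\ge r$ therefore have total mass at most $Ce^{-cr/\sqrt L}$.

Let $B_e$ consist of the needles with $\sigma_S\ge C_1L^{3/2}$, together with the sets $S\setminus G_S$ on the other segments. For large $C_1$, $\pi(B_e)\le e^{-10L}$. Integrating (S8) over $S$ completes the proof. ∎

*Proof of Theorem 4.2(i).* Choose coordinates with $\Sigma=I$. Then $I_c\preceq\tau_*I$, and $|a_e|=\operatorname{sd}(x_e)\le\bar x_e$. We first show that, for $0<\eta\le1/2$ and $|\phi|\le1$,
$$\operatorname{Var}(\phi)\le A\,\mathcal E(\phi)+\eta,\qquad A:=1+C\tau_*\log^7(M/\eta).\tag{S9}$$

*Step 1 (restriction).* Put $\delta=c_0\eta/M$ with $c_0$ small, and $L=\log(M/\delta)$. The convex set $G=\{x_e\ge\delta\bar x_e\text{ for all }e\}$ satisfies $\pi(G^c)\le\eta/8$ by (F1). The measure $\pi'=\pi(\cdot\mid G)$ again has the form (1), and
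$$\operatorname{Var}(\psi)\le\operatorname{Var}'(\psi)+\eta/2,\qquad\mathcal E'(\phi)\le2\mathcal E(\phi),\qquad\operatorname{Cov}'(\theta)\preceq2I,\qquad\mathbb E'x_e\ge c\bar x_e.$$
Primes refer to $\pi'$, and bars still refer to $\pi$. By approximation, we may take $\pi'$ regular and supported in $G$, with covariance at most $3I$.

*Step 2 (summing over pairs).* Let $F$ be the field of Lemma A.2 for $\psi$ under $\pi'$, and put $h_e=a_e\cdot F$. By Lemma A.3,
$$\operatorname{Var}'(\psi)=\sum_e\mathbb E'(h_e\Delta_e/\lambda_i).\tag{S10}$$
Since $I_c\preceq\tau_*I$,
$$\sum_e\frac{h_e^2}{\bar x_e\bar\lambda_i}\le\tau_*|F|^2,\qquad\sum_e\frac{|\nabla h_e|^2}{\bar x_e\bar\lambda_i}\le\tau_*\|\nabla F\|_{\rm HS}^2 .$$
Lemmas C.1 and A.2, applied to $\pi'$, now give
$$\sum_e\mathbb E'\Bigl[\frac{h_e^2}{x_e\lambda_i};B_e^c\Bigr]\le CL^7\tau_*\operatorname{Var}'(\psi).$$
Write $h_e\Delta_e/\lambda_i=(h_e/\sqrt{x_e\lambda_i})\,(\sqrt{w_e}\Delta_e)$. By Cauchy–Schwarz and Lemma A.3, the sets $B_e^c$ contribute at most
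$$\{CL^7\tau_*\operatorname{Var}'(\psi)\,\mathcal E'(\phi)\}^{1/2}$$
to (S10).

On $G$ we have $|h_e\Delta_e|/\lambda_i\le2|F|/\delta$. So the sets $B_e$ contribute at most
$$2(M/\delta)\,e^{-5L}\{CL\operatorname{Var}'(\psi)\}^{1/2}.$$
Since $M/\delta=e^L$, we conclude that $\operatorname{Var}'(\psi)\le CL^7\tau_*\mathcal E'(\phi)+CLe^{-8L}$. The last term is at most $\eta/2$ for small $c_0$. This proves (S9).

*Step 3 (conclusion).* For $|\phi|\le1$, put $v_t=\operatorname{Var}(P^t\phi)$. Then
$$v_t-v_{t+1}\ge\mathcal E(P^t\phi)\ge(v_t-\eta)/A,$$
so $v_t\le\eta+e^{-t/A}$. If $\pi_0\le\Lambda\pi$, then $|\pi_0P^t\phi-\pi\phi|\le\sqrt{\Lambda v_t}$. Take $\eta=\epsilon^2/(2\Lambda)$ and $t\ge A\log(1/\eta)$. ∎

## Appendix D: Proofs of Theorem 4.2(ii)–(iii) and Proposition 4.1

Again take $\Sigma=I$. We may assume $\tau_*\ge1$, since otherwise (ii) is vacuous and (iii) is trivial. We construct a statistic of the parents that tracks a linear function of the rates.

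*Step 1 (leave-one-out estimates).* Let $\pi_{-i}\propto\pi/\lambda_i$, which is log-concave. By (F1), $\bar x_e\ge c\,\mathbb E_{-i}x_e$ and $\bar\lambda_i\le2\,\mathbb E_{-i}\lambda_i$. Hence
$$\mathbb Ew_e=\frac{\mathbb E_{-i}x_e}{\mathbb E_{-i}\lambda_i}\le C\bar w_e,\qquad\pi(\lambda_i\le t\bar\lambda_i)\le2t\,\pi_{-i}(\lambda_i\le t\bar\lambda_i)\le Ct^2.$$
Put $r_i=1/(\lambda_i+M^{-2}\bar\lambda_i)$ and $\bar r_i=\mathbb Er_i$. Jensen's inequality and integration of the last bound give
$$\bar r_i\ge\frac1{2\bar\lambda_i},\qquad\mathbb Er_i^2\le\frac{C\log M}{\bar\lambda_i^2}.\tag{S11}$$

*Step 2 (the two statistics).* Let $v$ be a unit top eigenvector of $I_c$, and put $b_e=a_e\cdot v/\bar x_e$. Then $|b_e|\le1$ and $\sum_e\bar w_eb_e^2=\tau_*$. Define
$$\phi(z)=\sum_ib_{iz_i},\qquad X_i=\sum_jb_{ij}x_{ij},\qquad Y_i=X_i/\lambda_i,\qquad U=\sum_i\bar r_iX_i.$$
Thus $\psi=\sum_iY_i$ and $|Y_i|\le1$. Both $\mathcal E(\phi)$ and $\sum_i\mathbb EY_i^2$ are at most $\sum_eb_e^2\,\mathbb Ew_e$, so
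$$\mathcal E(\phi)\le C\tau_*,\qquad\sum_i\mathbb EY_i^2\le C\tau_*.\tag{S12}$$
The function $U$ is linear in the rates. By (S11),
$$\sigma:=\operatorname{sd}(U)\ge\operatorname{Cov}(U,v\cdot\theta)=\sum_e\bar r_i\bar x_eb_e^2\ge\tau_*/2.$$

*Step 3 (they are close).* Write $\psi=U+\Psi+R$, where
$$\Psi=\sum_i(r_i-\bar r_i)X_i,\qquad R=M^{-2}\sum_i\bar\lambda_ir_iY_i.$$
Since $n\le M$, (S11) gives $\operatorname{sd}(R)\le C$.

The vectors $G_i=\nabla X_i$ are constant. Because $|a_e|\le\bar x_e$, they satisfy $|G_i|^2\le\bar\lambda_i^2\sum_j\bar w_{ij}b_{ij}^2$. We have
$$\nabla\Psi=\sum_i(r_i-\bar r_i)G_i-\sum_iY_i(\lambda_ir_i)^2\,\frac{\nabla\lambda_i}{\lambda_i}.$$
Apply (S1), with $G=0$, to each coordinate of $\sum_ir_iG_i$. Using $\lambda_ir_i\le1$, we get
$$\mathbb E\Bigl|\sum_i(r_i-\bar r_i)G_i\Bigr|^2\le\sum_i|G_i|^2\,\mathbb Er_i^2\le C\tau_*\log M.$$
Now apply (S1) to $\Psi$, using (F3) and (S12). This gives $\operatorname{sd}(\Psi)\le C\sqrt{\tau_*}\log M$. Since $\operatorname{Var}(\phi-\psi)=\mathcal E(\phi)$, we obtain
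$$\operatorname{sd}(\phi-U)\le C\sqrt{\tau_*}\,\log M.\tag{S13}$$

*Step 4 (proof of (iii)).* The statistic $\phi$ depends only on $z$. Hence
$$1-\gamma\le\frac{\mathbb E\operatorname{Var}(U\mid z)}{\sigma^2}\le\frac{\operatorname{Var}(U-\phi)}{\sigma^2}\le\frac{C\log^2M}{\tau_*}.$$

*Step 5 (proof of (ii)).* Let $g(z)$ be $(\phi-\mathbb E\phi)/\sigma$ clipped to $[-1,1]$. By (S12), $\mathcal E(g)\le C/\tau_*$. The variable $(U-\mathbb EU)/\sigma$ is log-concave, so its clipped version has variance at least $c$ by (F2). If $\tau_*\ge C\log^2M$ with $C$ large, (S13) then gives $\operatorname{Var}(g)\ge c$.

Take $\pi_0=\{1+(g-\mathbb Eg)/2\}\pi$, a probability measure with $\pi_0\le2\pi$. Jensen's inequality for the spectral measure of $P$ gives
$$\pi_0P^tg-\pi g\ge\tfrac12\operatorname{Var}(g)\Bigl\{1-\frac{\mathcal E(g)}{\operatorname{Var}(g)}\Bigr\}^t\ge c\,(1-C/\tau_*)^t.$$
Since $|g|\le1$, the total-variation distance stays above an absolute constant for $t\le c\tau_*$. ∎

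*Proof of Proposition 4.1.* Put $W=\max\{1,\max_i\lambda_i/\bar\lambda_i\}$. On the convex support, the Hessian of the negative log posterior is at least $H/W^2$. The inequality of Brascamp and Lieb (1976), $\Sigma\preceq\mathbb E\{(\nabla^2V)^{-1}\}$, gives $\Sigma\preceq\mathbb E(W^2)H^{-1}$. By (F1) and a union bound, $\mathbb EW^2\le C\log^2M$. The claim follows from (2). ∎

## Appendix E: Proof for seasonal counts (Theorem 5.1)

In this appendix, constants may depend on the fixed model and prior, but not on $m$ or $T$. Let $\lambda_0(t)$ be the true intensity.

*Step 1 (the design).* The span of $h$ is shift invariant, and $g$ is a nonnegative summable filter of $\beta_0^\top h$. So $g$ is positive, and $g(t-d)=\alpha_d^\top h(t)$ for fixed vectors $\alpha_d$. Put
$$Y_t=\frac{N(t)-mg(t)}{\sqrt m},\qquad\varepsilon_t=\frac{N(t)-\lambda_0(t)}{\sqrt m},\qquad V_t=(h(t),Y_{t-1},\dots,Y_{t-D}).$$
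Then $Y_t=\sum_df_0(d)Y_{t-d}+\varepsilon_t$.

As long as $\lambda_0(t)\le2m\max g$, the Poisson tail bound gives $|\varepsilon_t|\le C\sqrt{\log T}$ outside conditional probability $T^{-2}$. Since $\sum_df_0(d)<1$, induction shows that, with probability tending to one,
$$\max_{t\le T}|Y_t|\le C\sqrt{\log T},\qquad N(t)=mg(t)\{1+o(1)\}\ \text{ uniformly in }t.\tag{S14}$$

The $\varepsilon_t$ are martingale differences with bounded second moments, so $\mathbb EY_t^2\le C$. It follows that their fourth moments are bounded, and that their conditional variances equal $g(t)+o(1)$ in $L^1$. Hence, in $L^1$ and for each fixed $k\ge0$,
$$\frac1T\sum_t\varepsilon_t\varepsilon_{t-k}\to\bar g\,\mathbf 1_{\{k=0\}},\qquad\frac1T\sum_t\varepsilon_th(t+k)\to0,$$
where $\bar g$ is the average of $g$ over a period.

Up to a geometrically decaying transient, $Y$ is a fixed summable filter of $\varepsilon$. Therefore $T^{-1}\sum_tV_tV_t^\top$ converges in probability to a block-diagonal matrix. Its blocks are the Gram matrix of $h$ and the autocovariance matrix of a stable autoregression, and both are positive definite.

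*Step 2 (the posterior).* Use the coordinates
$$\delta=\Bigl(\sqrt m\,\Bigl\{\beta-\beta_0+\sum_d\bigl(f(d)-f_0(d)\bigr)\alpha_d\Bigr\},\ f-f_0\Bigr).$$
Then $\lambda(t)=\lambda_0(t)+\sqrt m\,\delta^\top V_t$, and $|\beta-\beta_0|+|f-f_0|\le C|\delta|$.

Work on the event (S14), in a small fixed ball around $\delta=0$. There the baseline constraint is inactive and $\lambda(t)\asymp m$. The negative log posterior $\mathcal U$ has Hessian
$$\sum_t\frac{mN(t)}{\lambda(t)^2}V_tV_t^\top+O(1)\asymp T\,I$$
with probability tending to one. Its gradient at zero is $-\sum_t m\,\varepsilon_tV_t/\lambda_0(t)+O(1)$. This has second moment $O(T)$, because $\lambda_0(t)\ge cm$.

Put $\xi=\sqrt T\delta$. On the admissible part of the ball,
$$c|\xi|^2-A|\xi|\le\mathcal U-\mathcal U(0)\le C|\xi|^2+A|\xi|,\qquad A=O_P(1).$$
By convexity, $\mathcal U-\mathcal U(0)\ge|\xi|-O_P(1)$ on the entire support. The support also contains all $\xi$ in the unit ball whose last $D$ coordinates are nonnegative. So the posterior density of $\xi$ is at most $O_P(1)e^{-|\xi|}$, and it is bounded below in probability on that fixed set. Consequently
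$$\mathbb E\delta=O_P(T^{-1/2}),\qquad\operatorname{Cov}(\delta)\asymp_PT^{-1}I,$$
where $\asymp_P$ means comparison up to factors bounded in probability.

It follows that the posterior means $\bar\mu(t)$ and $\bar\lambda(t)$ are of order $m$, and that $\bar f(d)=f_0(d)+O_P(T^{-1/2})$. By (F1), $\bar f(d)\ge\operatorname{sd}\{f(d)\}$. Hence $\bar f(d)\asymp_Pf_0(d)+T^{-1/2}$.

*Step 3 (conclusion).* For a direction $v=(v_\beta,v_1,\dots,v_D)$ in the original parameters, (2) gives
$$v^\top I_cv=\sum_t\frac{N(t)}{\bar\lambda(t)}\Bigl\{\frac{m^2(v_\beta^\top h(t))^2}{\bar\mu(t)}+\sum_d\frac{N(t-d)v_d^2}{\bar f(d)}\Bigr\}\asymp_PmT\Bigl\{|v_\beta|^2+\sum_d\frac{v_d^2}{\bar f(d)}\Bigr\}.$$
Over directions of unit length in the coordinates $\delta$, the maximum of this expression has order $mT/\min_d\bar f(d)$. The upper bound holds because $|v|\le C$. For the lower bound, take the coordinate direction of the lag with the smallest $\bar f(d)$. Therefore
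$$\tau_*\asymp_P\frac m{\min_d\bar f(d)}\asymp_Pr_T.$$
Finally, $M\asymp mT$ on (S14), and $\log^2(mT)=o(m)$. Parts (i) and (ii) of Theorem 4.2 thus both apply with probability tending to one. ∎
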